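# A SHORT PROOF OF THE GROUP-SIZE LAW IN GRPO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group Relative Policy Optimization (GRPO) divides by a reward standard deviation that is estimated from a few rollouts and may be far below its population value. Anonymous (2026) proved that, for discrete rewards and every normalization power $\alpha\in[0,2]$, the resulting estimation error and bias are controlled by the group size times the reward variance. We derive both bounds, with smaller constants, from two tangent-line inequalities and a second-moment estimate for a sample covariance. The linearization error of the normalizer has at most a simple pole at zero variance, and the numerator of the estimator cancels it. Groups with small empirical variance therefore need no separate treatment. We also give short proofs of the companion theorems on binary rewards and Balanced Aggregation, and a version for continuous rewards when $\alpha\le1$.

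## 1 INTRODUCTION

GRPO trains a language model by comparing $K$ responses to the same prompt (Shao et al., 2024). It centers their rewards, divides by their empirical standard deviation, and uses the results as weights in a score-function gradient (Williams, 1992). The update is thus a ratio of dependent random quantities whose denominator can vanish.

Anonymous (2026) analyzes this ratio for every power $\sigma^\alpha$, $\alpha\in[0,2]$, of the reward standard deviation. The main result, Theorems 1 and 2 of that paper, is a *group-size law*: relative to the natural scale of the signal, the mean squared error and the bias are both $O(1/(K\sigma^2))$. Both proofs split on whether the empirical variance is at least $\sigma^2/2$. The bias proof also interpolates between the population and empirical distributions, differentiates twice along that path, and combines a dozen moment estimates. Can the law be read directly from the form of the estimator?

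We show that it can. Let $T$ be the ratio of the empirical variance to the population variance, and let $a=\alpha/2$. For every $T>0$,

$$a(1-T)\;\le\;T^{-a}-1\;\le\;\frac{a(1-T)}{T}.$$

The outer expressions differ by $a(1-T)^2/T$. For discrete rewards the unnormalized gradient has norm at most a constant times $T$, which cancels the denominator. Only second moments remain to be bounded.

The contributions of this paper are as follows.

- We prove the estimation-error and bias theorems under their original assumptions, for all $K\ge2$ and $\alpha\in[0,2]$. We use no truncation event, tail bound or interpolation path. The constants in the $1/K$ bounds improve by factors of at least 16 and 64, respectively.
- We prove the binary-reward theorem from one globally valid Taylor bound. Its remainder constants improve from $(6,8000)$ to $(4,2)$.
- We obtain the Balanced Aggregation theorem from the same cancellation, with explicit constants.
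- For $\alpha\le1$, we give a group-size law that requires no discreteness.

Our Theorems 1–4 imply the identically numbered theorems of Anonymous (2026). No result of that paper is assumed.

## 2 RELATED WORK

**Finite-group normalization.** The closest work is Anonymous (2026), which contains the only earlier proofs of these four theorems that we know. The formulation comes from that paper. So do the essential observation that discreteness bounds the gradient by the reward variance and its proof by pairwise differences. Zhou et al. (2026) identify the centered estimator as a U-statistic (Hoeffding, 1948), and also bound the error of a standardized variant. Panaganti et al. (2026) bound the variance when the denominator contains a positive stabilizer, on which their constants depend. Wang et al. (2026) obtain an asymptotic $O(1/K)$ correction by the delta method.

**Binary rewards.** Davis & Recht (2025) show that a broad class of group advantages gives an expected update parallel to the gradient of the success probability. Collinearity is therefore known, and we include its brief proof for completeness. Bay & Yearick (2026) derive the asymptotic attenuation $1/(8Kp(1-p))$ at $\alpha=1$ and formulate a group-size law from it.

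**Ratio estimators and Jensen gaps.** Analyzing a random denominator through an exact identity is a classical idea (Hartley & Ross, 1954). At exponent one, the first part of our Lemma 1 is the standard argument for self-normalized importance sampling (Agapiou et al., 2017, Theorem 2.1). The second part reduces to the familiar identity $1/t=1+(1-t)+(1-t)^2/t$; see Cardoso et al. (2022, Appendix B) for a related algebraic treatment of ratio bias. Our step is to extend this cancellation to fractional exponents by Bernoulli's inequalities and apply it to the empirical variance. The global Taylor bound in Appendix B.4 is a fourth-order counterpart of the device used by Liao & Berg (2019).

## 3 PROBLEM SETUP

Fix a prompt $x$ and a policy $\pi_\theta$. A response $Y\sim\pi_\theta(\cdot\mid x)$ has reward $R$ and score $s=\nabla_\theta\log\pi_\theta(Y\mid x)$, with the usual identity $\mathbb Es=0$. We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

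**Population directions.** Let $\mu=\mathbb ER$ and $\sigma^2=\operatorname{Var}R$, and define

$$g=\mathbb E[(R-\mu)s],\qquad g_\alpha=\sigma^{-\alpha}g.$$

**Group estimators.** From independent copies $(R_j,s_j)$, $1\le j\le K$, form

$$\widehat\mu=\frac1K\sum_jR_j,\qquad \widehat\sigma^2=\frac1K\sum_j(R_j-\widehat\mu)^2,\qquad \widehat g=\frac1K\sum_j(R_j-\widehat\mu)s_j.$$

The estimator is $\widehat g_\alpha=\widehat\sigma^{-\alpha}\widehat g$, set to zero if $\widehat\sigma=0$. Every power of a zero variance is read as zero, including $0^0$. Throughout, $K\ge2$, $\sigma>0$, $\alpha\in[0,2]$, and

$$a=\frac\alpha2,\qquad b=1-a,\qquad T=\frac{\widehat\sigma^2}{\sigma^2},\qquad \kappa=K\sigma^2.$$

With this notation,

$$\sigma^\alpha(\widehat g_\alpha-g_\alpha)=T^{-a}\widehat g-g.\tag{1}$$

**Scope.** As in Anonymous (2026), the update is on-policy and has no clipping or KL term. We use the same two assumptions.

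**Assumption 1 (Bounded score).** *Almost surely, $\|s\|\le B_s$.*

**Assumption 2 (Discrete rewards).** *The reward lies in a finite subset of $[0,R_{\max}]$ whose distinct elements are at least $\Delta>0$ apart.*

The next proposition collects what we need to know about the unnormalized statistics.

**Proposition 1 (Sample covariances).** *Under Assumptions 1 and 2, with $\lambda=2B_s\sigma^2/\Delta$,*

$$\|\widehat g\|\le\lambda T,\qquad \|g\|\le\lambda,\tag{2}$$

$$\mathbb E(\widehat g-g)=-\frac gK,\qquad \mathbb E(1-T)=\frac1K,\tag{3}$$

$$\|\widehat g-g\|_{L^2}\le\frac{2B_s\sigma}{\sqrt K},\qquad \|1-T\|_{L^2}\le\frac{R_{\max}}{\sigma\sqrt K}.\tag{4}$$

*Only (2) uses discreteness. The statements about $1-T$ use only $R\in[0,R_{\max}]$.*

Appendix A gives the proof. By (3) and Jensen's inequality, we also have

$$\mathbb ET^\gamma\le1\qquad(0\le\gamma\le1).\tag{5}$$

## 4 FINITE-GROUP ACCURACY

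A deterministic lemma handles the normalization. All proofs for this section appear in Appendix B.

**Lemma 1 (Cancellation).** *Let $\beta\in[0,1]$ and $c,t\ge0$, and let $z$ be a vector with $\|z\|\le ct$. Read $t^{-\beta}z$ as zero if $t=0$. Then*

$$\|t^{-\beta}z-z\|\le c\,|1-t|,\tag{6}$$

$$\|t^{-\beta}z-z-\beta(1-t)z\|\le\beta c\,(1-t)^2.\tag{7}$$

By (2), the lemma applies to every realized group with $(z,t,\beta,c)=(\widehat g,T,a,\lambda)$. Inequality (6) gives the estimation error, and inequality (7) gives the bias.

### 4.1 ESTIMATION ERROR FOR DISCRETE REWARDS

**Theorem 1 (Estimation error).** *Under Assumptions 1 and 2,*

$$\mathbb E\|\widehat g_\alpha-g_\alpha\|^2\le4\left(1+\frac{R_{\max}}\Delta\right)^2\frac{B_s^2\sigma^{2-2\alpha}}K.\tag{8}$$

*If $\alpha\ge1$, the left side is also at most $16B_s^2\sigma^{4-2\alpha}/\Delta^2$.*

The constant in Anonymous (2026) is $2^{\alpha+7}(1+\alpha^2)(1+R_{\max}^2/\Delta^2)$, whereas ours is at most $8(1+R_{\max}^2/\Delta^2)$. The second assertion recovers Proposition 2 of that paper.

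### 4.2 BIAS FOR DISCRETE REWARDS

**Theorem 2 (Bias).** *Under Assumptions 1 and 2,*

$$\|\mathbb E\widehat g_\alpha-g_\alpha\|\le B_s\min\left\{\frac{(1+\alpha)R_{\max}(1+R_{\max}/\Delta)}{K\sigma^\alpha},\ \frac{4\sigma^{2-\alpha}}\Delta\right\}.\tag{9}$$

The earlier bound has the same form, with an additional factor $2^{6+\alpha/2}$ in the first branch.

### 4.3 EXACT BIAS FOR BINARY REWARDS

Suppose $R\sim\mathrm{Bernoulli}(p)$ with $0<p<1$, and put $q=1-p$ and $\widehat p=\widehat\mu$. Here the score need only be integrable.

**Theorem 3 (Collinearity and attenuation).** *We have $\mathbb E\widehat g_\alpha=\phi\,g_\alpha$, where*

$$\phi=\frac{\mathbb E[(\widehat p(1-\widehat p))^{1-\alpha/2}]}{\sigma^{2-\alpha}}\in[0,1].$$

*Moreover,*

$$\left|1-\phi-\frac{c_\alpha(p)}K\right|\le\frac4{\kappa^2}+\frac2{\kappa^3},\qquad c_\alpha(p)=1-\frac\alpha2+\frac{\alpha(2-\alpha)(1-2p)^2}{8\sigma^2}.\tag{10}$$

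The earlier remainder bound is $6/\kappa^2+8000/\kappa^3$. Its proof expands locally in $\widehat p$ and controls the complementary event with a sixth moment. We expand in $T$, where one polynomial bound holds on the whole range.

### 4.4 THE GROUP-SIZE LAW AND CONTINUOUS REWARDS

By (2), the natural scale of $g_\alpha$ is $B_s\sigma^{2-\alpha}/\Delta$. Dividing (9) by this scale, or (8) by its square, leaves at most a constant times $1/\kappa$.

Without discreteness, Cauchy–Schwarz still gives $\|\widehat g\|\le B_s\widehat\sigma$. This suffices for Lemma 1 when $\alpha\le1$, a range that includes standard GRPO.

**Proposition 2 (Bounded rewards).** *If Assumption 1 holds, $R\in[0,R_{\max}]$ and $\alpha\le1$, then*

$$\mathbb E\|\widehat g_\alpha-g_\alpha\|^2\le\frac{4R_{\max}^2}{\kappa}\,(B_s\sigma^{1-\alpha})^2,\qquad \|\mathbb E\widehat g_\alpha-g_\alpha\|\le\frac{2R_{\max}^2}{\kappa}\,B_s\sigma^{1-\alpha}.\tag{11}$$

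The law thus persists relative to the signal bound $\|g_\alpha\|\le B_s\sigma^{1-\alpha}$. Anonymous (2026) lists continuous rewards as a future direction.

## 5 FINITE-GROUP ACCURACY OF BALANCED AGGREGATION

Balanced Aggregation (Zeng et al., 2026) divides by response lengths within each reward class. Let rewards be binary and let $L\ge1$ be the response length. In place of Assumption 1, suppose $\|s\|\le B_\ell L$ and $\mathbb EL^2<\infty$. For $i\in\{0,1\}$, write $\mathbb E_i$ for expectation given $R=i$, and set

$$\ell_i=\mathbb E_iL,\qquad r_i=\frac{\mathbb E_is}{\ell_i},\qquad V_i=\mathbb E_i\|s-r_iL\|^2,\qquad \tau_i^2=\mathbb E_i(L-\ell_i)^2.$$

With $\widehat r_i=\sum_{j:R_j=i}s_j\big/\sum_{j:R_j=i}L_j$, the population and empirical directions are

$$g^{\mathrm{BA}}_\alpha=\sigma^{2-\alpha}(r_1-r_0),\qquad \widehat g^{\mathrm{BA}}_\alpha=\widehat\sigma^{2-\alpha}(\widehat r_1-\widehat r_0).$$

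The latter is zero if a class is empty. We keep the regularity factors of Anonymous (2026):

$$\Lambda^{\mathrm{mse}}=\max_i\left\{\frac{4V_i}{B_\ell^2\ell_i^2}+\frac{16\tau_i^2}{\ell_i^2}\right\},\qquad \Lambda^{\mathrm{bias}}=\max_i\left\{\frac{4\tau_i\sqrt{V_i}}{B_\ell\ell_i^2}+\frac{8\tau_i^2}{\ell_i^2}\right\}.$$

**Theorem 4 (Balanced Aggregation).** *In this setting, let $\alpha\in[1,2]$ and $\omega=\min\{1,1/\kappa\}$. Then*

$$\begin{aligned}\mathbb E\|\widehat g^{\mathrm{BA}}_\alpha-g^{\mathrm{BA}}_\alpha\|^2&\le(16+6\Lambda^{\mathrm{mse}})\,B_\ell^2\sigma^{4-2\alpha}\omega,\\ \|\mathbb E\widehat g^{\mathrm{BA}}_\alpha-g^{\mathrm{BA}}_\alpha\|&\le(2+3\Lambda^{\mathrm{bias}})\,B_\ell\sigma^{2-\alpha}\omega.\end{aligned}\tag{12}$$

The two unspecified constants in the earlier theorem can therefore be taken to be 16 and 3. The proof, in Appendix C, applies Lemma 1 to the length denominators.

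## 6 CONCLUSION

The group-size law follows because the numerator of the estimator shrinks at least as fast as its denominator. Using this fact before taking expectations gives a linearization whose error is quadratic for every group. The same argument covers length denominators and, up to standard GRPO normalization, continuous rewards. We have not tried to optimize the constants.

## AI USE STATEMENT

An AI model developed the proofs and wrote this paper. The proofs have not been formally verified.

## A PROOF OF PROPOSITION 1

**Proposition 1 (restated).** *Under Assumptions 1 and 2, relations (2)–(4) hold.*

*Proof.* Let $U$ be a scalar or vector function of the response with $\|U\|\le B$. Its population and sample covariances with $R$ are

$$C=\mathbb E[(R-\mu)U]=\tfrac12\,\mathbb E[(R_1-R_2)(U_1-U_2)],$$

$$\widehat C=\frac1K\sum_j(R_j-\widehat\mu)U_j=\frac1{2K^2}\sum_{i,j}(R_i-R_j)(U_i-U_j).$$

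The choice $U=s$, $B=B_s$ gives $(C,\widehat C)=(g,\widehat g)$. The choice $U=R-R_{\max}/2$, $B=R_{\max}/2$ gives $(C,\widehat C)=(\sigma^2,\widehat\sigma^2)$.

Discreteness implies $\|(R_i-R_j)(s_i-s_j)\|\le(2B_s/\Delta)(R_i-R_j)^2$. Comparing the pairwise forms for the two choices proves (2).

The double sum has $K(K-1)$ off-diagonal terms, so $\mathbb E\widehat C=(1-1/K)C$. This proves (3).

Finally,

$$\widehat C-C=\frac1K\sum_j\big[(R_j-\mu)U_j-C\big]-(\widehat\mu-\mu)\,\frac1K\sum_jU_j.$$

The first term averages independent centered variables with second moment at most $B^2\sigma^2$. The second has norm at most $B|\widehat\mu-\mu|$. Each therefore has $L^2$ norm at most $B\sigma/\sqrt K$, which proves (4). □

## B PROOFS FOR SECTION 4

### B.1 PROOF OF LEMMA 1

**Lemma 1 (restated).** *If $\beta\in[0,1]$ and $\|z\|\le ct$, then (6) and (7) hold.*

*Proof.* If $t=0$, both left sides vanish. For $t>0$, the number $t^{-\beta}$ lies between $1$ and $1/t$, so $|t^{-\beta}-1|\le|1-t|/t$. Multiplying by $\|z\|\le ct$ gives (6).

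The convex function $y^{-\beta}$ lies above its tangent at $1$, and the concave function $y^\beta$ lies below its tangent at $1$. Evaluating the first at $t$ and the second at $1/t$ yields

$$\beta(1-t)\le t^{-\beta}-1\le\beta(1-t)/t.\tag{13}$$

Thus $0\le t^{-\beta}-1-\beta(1-t)\le\beta(1-t)^2/t$. Multiplying by $\|z\|\le ct$ gives (7). □

### B.2 PROOF OF THEOREM 1

**Theorem 1 (restated).** *Under Assumptions 1 and 2, (8) holds. For $\alpha\ge1$, its left side is also at most $16B_s^2\sigma^{4-2\alpha}/\Delta^2$.*

*Proof.* By (2), (6) and (4),

$$\|T^{-a}\widehat g-g\|_{L^2}\le\|\widehat g-g\|_{L^2}+\lambda\|1-T\|_{L^2}\le\frac{2B_s\sigma}{\sqrt K}\left(1+\frac{R_{\max}}\Delta\right).$$

Together with (1), this is (8). For $\alpha\ge1$ we have $2b\le1$, so (2) and (5) also bound the left side by $\lambda\|T^b\|_{L^2}+\lambda\le2\lambda$. This gives the second assertion. □

### B.3 PROOF OF THEOREM 2

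**Theorem 2 (restated).** *Under Assumptions 1 and 2, (9) holds.*

*Proof.* By (2) and (7),

$$T^{-a}\widehat g-g=\big[(\widehat g-g)+a(1-T)g\big]+a(1-T)(\widehat g-g)+e,\qquad \|e\|\le a\lambda(1-T)^2.\tag{14}$$

By (3), the bracket has mean $-bg/K$, and $\|g\|\le B_s\sigma\le B_sR_{\max}$. Cauchy–Schwarz and (4) bound the other two terms, giving

$$\|\mathbb E[T^{-a}\widehat g]-g\|\le\frac{B_sR_{\max}}K+\frac{\alpha B_sR_{\max}}K+\frac{\alpha B_sR_{\max}^2}{K\Delta}.$$

By (2) and (5), the left side is also at most $\lambda\,\mathbb ET^b+\lambda\le2\lambda$. Dividing these two bounds by $\sigma^\alpha$ proves the two branches of (9). □

### B.4 PROOF OF THEOREM 3

**Theorem 3 (restated).** *For binary rewards, $\mathbb E\widehat g_\alpha=\phi g_\alpha$ with $\phi=\mathbb ET^b\in[0,1]$, and (10) holds.*

*Proof.* From $\mathbb Es=0$ and $\mathbb E[Rs]=g$ we get $\mathbb E[s\mid R]=(R-p)g/\sigma^2$. Hence $\mathbb E[\widehat g\mid R_1,\dots,R_K]=Tg$, and so $\mathbb E\widehat g_\alpha=(\mathbb ET^b)g_\alpha$. By (5), $\phi\in[0,1]$.

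Put $Z=T-1$. We claim that, for every group,

$$\left|T^b-1-bZ-\binom b2Z^2-\binom b3Z^3\right|\le Z^4.\tag{15}$$

For $b>0$ and $T>0$, Taylor's integral formula and $1+\xi Z\ge1-\xi$ show that the left side equals

$$\frac{b(1-b)(2-b)(3-b)}6\,Z^4\int_0^1\frac{(1-\xi)^3}{(1+\xi Z)^{4-b}}\,d\xi\;\le\; bZ^4\int_0^1(1-\xi)^{b-1}d\xi=Z^4.$$

Continuity extends this to $T=0$. For $b=0$, the left side of (15) is $\mathbf 1\{T=0\}\le Z^4$.

Let $W=(\widehat p-p)/\sigma^2$ and $h=q-p$. The central binomial moments give

$$\mathbb EW^2=\frac1\kappa,\qquad \mathbb EW^3=\frac h{\kappa^2},\qquad \mathbb EW^4=\frac3{\kappa^2}+\frac{1-6\sigma^2}{\kappa^3}.$$

Both $|\mathbb EW^3|$ and $\mathbb EW^4$ are at most $m:=3/\kappa^2+1/\kappa^3$.

Expanding $\widehat p(1-\widehat p)$ gives $Z=W(h-\sigma^2W)$. The numbers $h$ and $h-\sigma^2W=q-\widehat p$ lie in $[-1,1]$. Therefore $|Z|\le|W|$ and $|Z^3-h^3W^3|\le3\sigma^2W^4$. Since $\sigma^2\le1/4$,

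$$\left|\mathbb EZ^2-\frac{h^2}\kappa\right|=\left|\sigma^4\mathbb EW^4-2h\sigma^2\mathbb EW^3\right|\le m,\qquad |\mathbb EZ^3|\le2m,\qquad \mathbb EZ^4\le m.$$

Now take expectations in (15). We have $\mathbb EZ=-1/K$ and $c_\alpha(p)/K=b/K-\binom b2h^2/\kappa$. Using $|\binom b2|\le\frac18$ and $|\binom b3|\le\frac1{12}$, we obtain

$$\left|1-\phi-\frac{c_\alpha(p)}K\right|\le\frac m8+\frac m6+m\le\frac{4m}3\le\frac4{\kappa^2}+\frac2{\kappa^3}.\qquad\square$$

### B.5 PROOF OF PROPOSITION 2

**Proposition 2 (restated).** *Under Assumption 1, (11) holds for $R\in[0,R_{\max}]$ and $\alpha\le1$.*

*Proof.* Put $S=\sqrt T$. Then $\|\widehat g\|\le B_s\sigma S$ and $|1-S|\le|1-T|$. Apply Lemma 1 with $(z,t,\beta,c)=(\widehat g,S,\alpha,B_s\sigma)$. By (6), (4) and $\sigma\le R_{\max}/2$,

$$\|T^{-a}\widehat g-g\|_{L^2}\le\frac{B_s(2\sigma+R_{\max})}{\sqrt K}\le\frac{2B_sR_{\max}}{\sqrt K}.$$

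Define $e$ by the equality in (14). Since $1-S=\frac12(1-T)+\frac12(1-S)^2$, inequality (7) gives

$$\|e\|\le\alpha B_s\sigma(1-S)^2(1+S/2)\le B_s\sigma(1-T)^2.$$

Taking expectations in that equality and using (3) and (4),

$$\|\mathbb E[T^{-a}\widehat g]-g\|\le\frac{B_s}K\left(\sigma+R_{\max}+\frac{R_{\max}^2}\sigma\right)\le\frac{2B_sR_{\max}^2}{K\sigma}.$$

Both claims now follow from (1). □

## C PROOF OF THEOREM 4

**Theorem 4 (restated).** *In the setting of Section 5, (12) holds for $\alpha\in[1,2]$.*

*Proof.* Write $\mathbb E'$ for expectation given all $K$ rewards. Suppose class $i$ has $n\ge1$ members, with mean score $\overline s$ and mean length $\overline L$. Put $t=\overline L/\ell_i$ and $z=(\overline s-r_i\overline L)/\ell_i$, so that $\widehat r_i-r_i=z/t$. The members are conditionally i.i.d. and $\|r_i\|\le B_\ell$, so

$$\|z\|\le2B_\ell t,\qquad \mathbb E'z=0,\qquad \mathbb E'\|z\|^2=\frac{V_i}{n\ell_i^2},\qquad \mathbb E'(1-t)^2=\frac{\tau_i^2}{n\ell_i^2}.$$

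Lemma 1 with $\beta=1$, together with Cauchy–Schwarz, yields

$$\mathbb E'\|\widehat r_i-r_i\|^2\le\frac{(\sqrt{V_i}+2B_\ell\tau_i)^2}{n\ell_i^2}\le\frac{B_\ell^2\Lambda^{\mathrm{mse}}}{2n},$$

$$\|\mathbb E'\widehat r_i-r_i\|\le\frac{\tau_i\sqrt{V_i}+2B_\ell\tau_i^2}{n\ell_i^2}\le\frac{B_\ell\Lambda^{\mathrm{bias}}}n.$$

Let $N=\sum_jR_j$ and $u=r_1-r_0$, so $\|u\|\le2B_\ell$. If both classes occur, set $D=\widehat r_1-\widehat r_0-u$ and $H=1/N+1/(K-N)$. Otherwise set $D=0$ and $H=0$. In either case,

$$\sigma^{\alpha-2}(\widehat g^{\mathrm{BA}}_\alpha-g^{\mathrm{BA}}_\alpha)=(T^b-1)u+T^bD,\tag{16}$$

with $\mathbb E'\|D\|^2\le B_\ell^2\Lambda^{\mathrm{mse}}H$ and $\|\mathbb E'D\|\le B_\ell\Lambda^{\mathrm{bias}}H$.

For the first term of (16), we have $(T^b-1)^2\le\min\{(T-1)^2,\,T^{2b}+1\}$. Multiplying the left inequality of (13) by $T$ also gives $1-T^b\le b(1-T)+a(1-T)^2$, which remains true at $T=0$. Apply (3)–(5), with $R_{\max}=1$, $2b\le1$ and $\kappa\le K$, to obtain

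$$\mathbb E(T^b-1)^2\le2\omega,\qquad 0\le1-\mathbb ET^b\le\omega.$$

For the second term, note that $H\le2$ and $TH\le1/\kappa$. The binomial theorem gives

$$\mathbb E\frac1{N+1}=\frac{1-q^{K+1}}{(K+1)p}\le\frac1{Kp},$$

and likewise for $K-N$ with $p$ and $q$ exchanged. Since $1/n\le2/(n+1)$ for $n\ge1$, it follows that $\mathbb EH\le2/\kappa$. For $\gamma\in[0,1]$, the bound $T^\gamma\le1+T$ now gives $\mathbb E[T^\gamma H]\le3/\kappa$, while (5) gives $\mathbb E[T^\gamma H]\le2$. Hence $\mathbb E[T^\gamma H]\le3\omega$.

Taking $\gamma=2b$, the right side of (16) has second moment at most

$$2\cdot4B_\ell^2\cdot2\omega+2B_\ell^2\Lambda^{\mathrm{mse}}\cdot3\omega=(16+6\Lambda^{\mathrm{mse}})B_\ell^2\omega.$$

Taking $\gamma=b$, its mean has norm at most $(2+3\Lambda^{\mathrm{bias}})B_\ell\omega$. These are the two bounds in (12). □
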